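# THE SIZE OF SIGMOID AND THRESHOLD CIRCUITS FOR COUNTING FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

A gate of a neural net forms a weighted sum of its inputs, subtracts a threshold, and applies an activation function. In a *threshold circuit* this function is $\mathrm{sgn}$, with $\mathrm{sgn}(y)=1$ for $y\ge 0$ and $\mathrm{sgn}(y)=-1$ otherwise. In a *$\sigma$-circuit* it is $\sigma(y)=1/(1+e^{-y})$. Weights are arbitrary reals, and a gate may read the input variables and all gates on lower levels. The size of a circuit is its number of gates.

Maass, Schnitger and Sontag [MSS] showed that the choice of activation matters even for boolean functions. Five sigmoid gates compute the XOR of two majorities in depth 2, whereas threshold circuits of depth 2 need $\Omega(\log\log n/\log\log\log n)$ gates. DasGupta and Schnitger [DS] found a second example, which compares one Hamming weight with the square of another. Further examples are due to Koiran [K] and to Li, Reichman, Williams and Wu [LRWW], who identify as a central question *when* smooth gates are provably better than discrete ones. To our knowledge no criterion has been available, and even the true size of the first example has not been determined.

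The first two examples depend only on the number of ones in a few blocks of the input. We answer the question for all functions of this kind.

**Definition 1** *Fix $k$ and let $Q_n=\{0,\dots,n\}^k$. We identify $f:Q_n\to\{-1,1\}$ with the **counting function** that maps $x^1,\dots,x^k\in\{0,1\}^n$ to $f(|x^1|,\dots,|x^k|)$.*

a. *$T_d(f)$ is the least size of a threshold circuit of depth at most $d$ for $f$.*

b. *$S_d(f)$ is the least $s$ such that some $\sigma$-circuit of depth at most $d$ and size at most $s$, with weights and thresholds in $[-2^s,2^s]$, computes $f$ with separation $2^{-s}$. That is, $f\cdot(\text{output}-t)\ge 2^{-s}$ on all inputs, for some fixed $t$.*

c. *$\kappa(f)$ is the least number of closed halfspaces in $\mathbb R^k$ such that $f(a)$ is determined by which of them contain $a$.*

d. *$\deg(f)$ is the least degree of a polynomial $p$ with $f\cdot p>0$ on the domain of $f$.*

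Write $A\lesssim B$ if $A\le((B+1)\log n)^{O(1)}$, and $A\approx B$ if this holds in both directions. Throughout, $n\ge4$, and constants may depend on $k$ and $d$ but not on $f$ or $n$. Our first main result is that for every counting function and every constant depth $d\ge2$,

$$T_d(f)\approx\kappa(f),\qquad\text{whereas}\qquad S_d(f)\approx\deg(f).$$

So sigmoid gates give a superpolynomial saving exactly when the two classes can be separated by a surface of low degree but not by few hyperplanes. The statement about $S_d$ (Theorem 1) follows from known methods. The statement about $T_d$ (Theorems 3 and 4) is the new part. It implies that for counting functions, depth beyond 2, large output weights, and unequal weights within a block together save only a polynomial in the circuit size and $\log n$.

The example of [MSS] lies in the polylogarithmic range that $\approx$ ignores. Our second main result determines the exponent for every function of majorities. For $h:\{-1,1\}^k\to\{-1,1\}$ set

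$$M_h(a)=h(\mathrm{sgn}\,u_1,\dots,\mathrm{sgn}\,u_k),\qquad u_j=2a_j-2\lceil n/2\rceil+1 .$$

Here $u_j$ is an odd integer, $|u_j|\le n+1$, and $u_j>0$ if and only if $a_j\ge n/2$. A constant number of sigmoid gates computes $M_h$ in depth 2 (Theorem 2), while

$$T_2(M_h)=(\log n)^{2\lfloor \deg(h)/2\rfloor+o(1)} .$$

The exponent is the threshold degree of $h$, rounded down to an even number. For the XOR of two majorities we obtain the exact order $\Theta(\log^2 n)$. The XOR of three majorities has the same order.

Both lower bounds rest on a restriction lemma that makes a circuit symmetric. The regularization of [MSS] equalizes the weights of a gate up to a factor, and shrinks the set of variables exponentially in the number of gates. Ours equalizes them exactly and loses only a polynomial. It can be viewed as a version of the group invariance theorem of Minsky and Papert [MP] for hidden units. The use of Littlewood–Offord estimates in restrictions follows Kane and Williams [KW], and restricting level by level follows [IPS]. In those papers gates become constant, which is impossible here because the counts must keep varying.

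All counting functions have threshold circuits of size polynomial in $n$. Thus we do not obtain a separation that is superpolynomial in $n$. For general $h$, a factor $\log\log n$ also remains between our bounds on $T_2(M_h)$.

## 2 SIGMOID CIRCUITS FOR COUNTING FUNCTIONS

**Theorem 1** *For every fixed $d\ge2$ we have $S_d(f)\approx\deg(f)$.*

**Proof:** Let $D=\deg(f)$, and let "poly" mean polynomial in $D$ and $\log n$. The conditions $f(a)p(a)\ge1$ form a feasible linear system in the at most $(D+1)^k$ coefficients of $p$. Its entries are integers of absolute value at most $n^D$. By Cramer's rule it has a solution bounded by $2^{\rm poly}$.

Substitute $(e^{\eta a_j}-1)/\eta=a_j+O(\eta n^2)$ for $a_j$. For a suitable $\eta=2^{-\rm poly}$ this changes $p$ by at most $1/4$. The result is a linear combination, with coefficients at most $2^{\rm poly}$, of the functions $e^{\eta\beta\cdot a}$ with $\beta\in\{0,\dots,D\}^k$. Next replace each $e^y$ by $e^t\sigma(y-t)=e^y/(1+e^{y-t})$. For a suitable $t=\rm poly$ this costs at most another $1/4$. The sum now has sign $f(a)$ and absolute value at least $1/2$. Feeding it into an output gate gives $S_2(f)\lesssim D$.

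For the converse we use rational approximation, as in [SRK]. Let $s=S_d(f)$ and $b=(2s\log n)^c$ for a large constant $c$. All weighted sums lie in $[-2^b,2^b]$, even if the gate outputs are perturbed by 1. The value $\sigma(y)$ changes by at most $e^{-b}$ when $y$ is clipped to $[-b,b]$, that is, replaced by $(|y+b|-|y-b|)/2$.

By Newman's theorem [N], $|y|$ is within $3e^{-\sqrt r}$ on $[-1,1]$ of a rational function of degree $O(r)$. Hence clipping is approximated on $[-2^b,2^b]$ to within $2^{-b}$ in degree $O(b^2)$. Since $\sigma$ is analytic and bounded for $|\mathrm{Im}\,y|\le1$, Bernstein's theorem approximates it on $[-b-1,b+1]$ to within $2^{-b}$ by a polynomial of degree $O(b^2)$.

Use the composition of these two approximations at every gate. From one level to the next, errors grow by a factor $O(s2^s)$ and degrees by a factor $O(sb^4)$. So $f$ is the sign of a rational function of degree $b^{O(1)}$ in the input bits. Multiply its numerator by its denominator, and average over all permutations within the blocks. This gives a polynomial of degree $b^{O(1)}$ in the counts [MP] with sign $f$. □

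If precision is not charged, all functions of majorities have constant size. We use a sum of exponentials to select a maximum, as in [HP].

**Theorem 2** *Every $M_h$ is computed by a $\sigma$-circuit of depth 2 and size $2^k+1$ with separation $\Omega(1)$. If $h$ is parity, weights of polynomial size suffice.*

**Proof:** For $z\in\{-1,1\}^k$ set $y_z=k(z\cdot u-k(n+1))\le0$. Then $e^{y_z}/2\le\sigma(y_z)\le e^{y_z}$. At $z^*=(\mathrm{sgn}\,u_j)_j$ the number $y_z$ is larger by at least $2k$ than at any other $z$. Since $2^ke^{-2k}<1/2$, the sum $\sum_z h(z)\sigma(y_z)$ is nonzero and has sign $h(z^*)$. Scaling it gives constant separation.

For parity, use the construction of Theorem 1 with $p=u_1\cdots u_k$. Only $\beta\in\{0,1\}^k$ occur, and we may take $\eta=n^{-O(1)}$ and $t=O(\log n)$. □

## 3 LOWER BOUNDS FOR THRESHOLD CIRCUITS

**Theorem 3**

*(a) For every fixed $d$ we have $\kappa(f)\lesssim T_d(f)$.*

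*(b) If $m=2\lfloor\deg(h)/2\rfloor\ge2$, then $T_2(M_h)=\Omega(\log^m n)$.*

Call a circuit *symmetric* if at each gate all variables of a block have the same weight. Such a circuit is a function of the count vector $a$. In section 3.1 we replace an arbitrary circuit by a random symmetric one on a large box of count vectors. Part (a) follows in section 3.2. In section 3.3 we show that a symmetric gate rarely has high degree on a random cube of inputs, which gives part (b).

### 3.1 A Restriction That Makes Gates Symmetric

**Proposition 1** *Let $\xi_p$ be independent fair bits, let $b_p\in\mathbb R$ and $\lambda\ge\tau>0$, and set $V=\sum_p\min(b_p^2,\tau^2)$. Then $\sum_p b_p\xi_p$ lies in any given interval of length $2\lambda$ with probability $O(\lambda/\sqrt V)$.*

**Proof:** Suppose that the terms with $|b_p|>\tau$ contribute at least $V/2$. Then there are $r\ge V/(2\tau^2)$ of them. By Erdős's Littlewood–Offord theorem [E], their sum lies in a given half-open interval of length $\tau$ with probability at most $2^{-r}\binom r{\lfloor r/2\rfloor}\le r^{-1/2}$. Our interval is covered by $O(\lambda/\tau)$ such intervals.

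Otherwise the terms with $|b_p|\le\tau$ have total variance at least $V/8$, and the Berry–Esseen theorem gives the bound $O((\lambda+\tau)/\sqrt V)$. In both cases we condition on the remaining bits. □

The next lemma says that a few weights, chosen at random, may all be replaced by one number. The error is hidden by the fluctuation that a larger random sample of the same weights produces.

**Lemma 1** *Let $w\in\mathbb R^n$, and let $M,R\ge1$ be integers with $(2R+1)M\le n$. For a uniformly random permutation $\pi$ set $\omega_i=w_{\pi(i)}$ and*

$$Z=\sum_{p=1}^{RM}b_p\xi_p,\qquad b_p=\omega_{M+2p}-\omega_{M+2p-1},$$

*where the $\xi_p$ are independent fair bits. There is a number $\mu=\mu(w,M,R)$ such that for every $\varepsilon\in\{-1,0,1\}^M$ and every real function $t$ of $\pi$,*

$$\Pr\Big[\mathrm{sgn}\Big(Z+\sum_{i\le M}\varepsilon_i\omega_i-t\Big)\ne\mathrm{sgn}\Big(Z+\mu\sum_{i\le M}\varepsilon_i-t\Big)\Big]=O(R^{-1/3}).$$

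**Proof:** We may assume that $R$ is large. Subtracting the same constant from $\mu$ and from all weights amounts to a change of $t$. So we may also assume that 0 is a median of the weights.

Set $\gamma=R^{-1/3}$ and $q=\lceil\gamma n/M\rceil$, and let $\tau$ be the $q$-th largest of the $|w_i|$. Fewer than $\gamma n/M$ weights exceed $\tau$ in absolute value. With probability at least $1-\gamma$ none of them occurs among $\omega_1,\dots,\omega_M$. If $\tau=0$, we are done with $\mu=0$.

Otherwise let $\tilde w_i$ be $w_i$ clipped to $[-\tau,\tau]$, and define

$$\mu=\frac1n\sum_i\tilde w_i,\qquad v=\frac1n\sum_i\tilde w_i^2,\qquad\lambda=\sqrt{Mv/\gamma}.$$

Since $v\ge q\tau^2/n$, we have $\lambda\ge\tau$. The variables $\tilde w_{\pi(i)}-\mu$ have mean 0, a common variance $v'\le v$, and covariances $-v'/(n-1)$. Thus $\sum_{i\le M}\varepsilon_i(\tilde w_{\pi(i)}-\mu)$ has variance at most $2Mv$. By Chebyshev's inequality, the two arguments of $\mathrm{sgn}$ differ by at most $\lambda$, except with probability $3\gamma$. In that case the signs can differ only if $Z$ lies in an interval of length $2\lambda$ that is determined by $\pi$.

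Set $Y_p=\min(b_p^2,\tau^2)$ and $V=\sum_pY_p$. If one weight of a pair is positive, its partner is nonpositive with probability at least $1/2$. The same holds with the signs reversed. Hence $E(Y_p)\ge v/2$ and $E(V)\ge RMv/2$.

Summing over all pairs of pairs instead of only the disjoint ones gives $E(Y_pY_{p'})\le(1+O(1/n))E(Y_p)^2$ for $p\ne p'$. Therefore

$$\mathrm{Var}(V)\le\tau^2E(V)+O(E(V)^2/n).$$

Using $\tau^2\le Mv/\gamma$ and $n\ge R$, we get $\Pr[V<RMv/4]=O(1/(\gamma R))=O(\gamma)$. For every $\pi$ with $V\ge RMv/4$, Proposition 1 bounds the probability of the critical interval by

$$O\big(\lambda/\sqrt{RMv}\big)=O\big(1/\sqrt{\gamma R}\big)=O(\gamma).\qquad\Box$$

We now treat whole circuits. For given $R$ and $d$, call an interval $\{\alpha,\dots,\alpha+N\}$ *short* if

$$(2R+1)^dN\le\min(\alpha,\;n-\alpha-N).$$

A *short box* is a product of $k$ short intervals.

**Lemma 2** *Let $C$ be a threshold circuit of depth $d$ with $s$ gates, possibly with several outputs, and let $B$ be a short box. There are jointly distributed inputs $x(a)$, $a\in B$, and a symmetric circuit $C^*$ of depth $d$, with one gate $G^*$ for each gate $G$ of $C$, such that*

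a. *the $j$-th block of $x(a)$ has $a_j$ ones, and depends on $a$ only through $a_j$;*

b. *for each $a\in B$, the probability that $G(x(a))\ne G^*(a)$ for some gate $G$ is $O(sR^{-1/3})$.*

**Proof:** We treat the blocks independently. Consider one with interval $\{\alpha,\dots,\alpha+N\}$. Arrange its variables in random order, and set $M_\ell=(2R+1)^{d-\ell}N$ for $0\le\ell\le d$.

Positions $1,\dots,N$ are *free*. For $1\le\ell\le d$, positions $M_\ell+1,\dots,M_{\ell-1}$ are split into $RM_\ell$ consecutive pairs, which form *group $\ell$*. Each pair has a fair bit $\xi$. It receives the values $(1,0)$ if $\xi=0$ and $(0,1)$ if $\xi=1$.

By shortness there are at most $\min(\alpha,n-\alpha-N)$ pairs. So the remaining positions can be filled with a fixed pattern such that exactly $\alpha$ positions outside the free ones hold a 1. In block $j$ of $x(a)$, the first $a_j-\alpha_j$ free positions hold 1 and the others hold 0. This gives property a.

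Let $x_\ell$ be the input obtained by setting all free positions, and all bits $\xi$ of the groups beyond $\ell$, to 0. Let $G$ be a gate on level $\ell$ with weights $w=(w^1,\dots,w^k)$ on the input variables. The gate $G^*$ keeps the threshold of $G$ and its weights on earlier gates, but replaces $w\cdot x$ by

$$w\cdot x_\ell+\sum_j\mu_j(a_j-\alpha_j).\tag{1}$$

Here $\mu_j=\mu(w^j,M_\ell,R)$, with the value of $M_\ell$ for block $j$. If that block has $N=0$, we take $\mu_j=0$ and the block causes no error. The circuit $C^*$ is symmetric. By induction, its gates on level $\ell$ depend only on the orderings and on the bits of the groups $1,\dots,\ell$.

Fix $a$. If some gate errs, then some gate errs although all its predecessors agree with their starred versions. So feed a gate $G$ on level $\ell$ with the outputs of its starred predecessors. We bound the probability that replacing $w\cdot x(a)$ by (1) changes its value.

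Make the replacement one block at a time. When treating block $j$, condition on everything except the ordering $\pi$ of this block and the bits of its group $\ell$. In this block, $x(a)-x_\ell$ is then a fixed vector $\varepsilon\in\{-1,0,1\}^{M_\ell}$ on the first $M_\ell$ positions, and $\sum_i\varepsilon_i=a_j-\alpha_j$. The bits of group $\ell$ contribute the sum $Z$ of Lemma 1. All other terms, including the outputs of the starred predecessors, are functions of $\pi$.

By Lemma 1 this step changes the value with probability $O(R^{-1/3})$. Summing over the $k$ blocks and $s$ gates gives property b. □

### 3.2 From Symmetric Circuits to Halfspaces

**Proof of Theorem 3(a):** Let $C$ compute $f$ with $s=T_d(f)$ gates. Choose $R=O(s^3)$ so that the probability in Lemma 2 is at most $1/4$, and set $U=(2R+1)^d$.

Starting from $\alpha=0$, partition $\{0,\dots,\lfloor n/2\rfloor\}$ into intervals $\{\alpha,\dots,\alpha+\lfloor\alpha/U\rfloor\}$, truncating the last one. These intervals are short. There are $O(U\log n)$ of them, since their left endpoints grow by a factor of at least $1+1/U$. Treat the upper half by reflection. This partitions $Q_n$ into $O(U\log n)^k$ short boxes, and $O(U\log n)$ axis-parallel halfspaces determine the box of a point.

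On each box, $C^*(a)=f(a)$ with probability at least $3/4$ for every $a$. By Hoeffding's inequality and a union bound, there are $O(\log n)$ symmetric circuits whose majority vote equals $f$ on the whole box.

It remains to show that each of these circuits is determined by $(s+1)^{O(1)}$ halfspaces. Suppose that $\kappa_\ell$ halfspaces determine all gates up to level $\ell$. They induce at most $(\kappa_\ell+1)^k$ membership patterns on $Q_n$. On the points of one pattern, each gate on level $\ell+1$ is constant or agrees with a halfspace. Hence we can take $\kappa_0=0$ and $\kappa_{\ell+1}\le\kappa_\ell+s(\kappa_\ell+1)^k$. Since $d$ is constant, the claim follows. All the halfspaces together determine $f$. □

### 3.3 The Degree of a Gate on a Random Cube

Let $m\ge2$ be even. For $y=(y_0,\dots,y_m)$ define

$$K(y)=\sum_{z\in\{-1,1\}^{m+1}}z_0z_1\cdots z_m\;\mathrm{sgn}(z\cdot y).$$

This function is symmetric in its arguments, odd in each of them, and unchanged when $y$ is multiplied by a positive number. For $\rho\in\mathbb R^m$ set

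$$\hat K(\rho)=K(1,e^{\rho_1},\dots,e^{\rho_m}),\qquad A=\{\rho:\hat K(\rho)\ne0\}.$$

The set $A$ is unbounded, but we show that its volume is finite. For $m=2$ it describes, up to its boundary, the side lengths of triangles. This set is known as the amoeba of a line and has area $\pi^2/2$ [PR].

**Proposition 2** *For $r\ge0$, the part of $A$ with $\|\rho\|_\infty\ge r$ has volume $O(e^{-r/2})$.*

**Proof:** In this part, the smallest coordinate of $y$ is at most $e^{-r}$ times the largest. Permuting the coordinates and rescaling to $y_0=1$ is a linear change of $\rho$ that preserves volume. So it suffices to consider

$$1=y_0\ge y_1\ge\dots\ge y_m,\qquad y_m\le e^{-r}.$$

If $K(y)\ne0$, then flipping $z_m$ changes $\mathrm{sgn}(z\cdot y)$ for some $z$. Thus $|z\cdot y|\le2y_m$. This forces $y_1\ge1/(m+2)$. For fixed $y_2,\dots,y_m$ it also confines $y_1$ to $2^{m+1}$ intervals of length $4y_m$. Hence $\rho_1$ lies in a set of measure $O(e^{\rho_m})$. The coordinates $\rho_2,\dots,\rho_{m-1}$ lie in $[\rho_m,0]$, so the volume is $O(\int_r^\infty t^{m-2}e^{-t}dt)=O(e^{-r/2})$. □

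**Proposition 3** *Let $y_1,\dots,y_p$ be a constant number of nonzero random variables with fixed signs. Assume that the $\ln|y_j|$ are independent and have densities at most 1. Then for every $t$,*

$$\Pr\Big[\,\Big|\sum_jy_j-t\Big|\le\delta\sum_j|y_j|\,\Big]=O(\delta).$$

**Proof:** Assume $p\delta\le1/2$. The event implies $|\sum_iy_i-t|\le p\delta|y_j|$ for some $j$. Once the other variables are fixed, this confines $\ln|y_j|$ to an interval of length $O(\delta)$. □

**Lemma 3** *For each even $m\ge2$ there is $c>0$ such that the following holds for large $n$. Let $s\le c\log^mn$ threshold gates on the input variables be given. Then there are strings $x^j(1),x^j(-1)\in\{0,1\}^n$, $1\le j\le k$, such that*

a. *$|x^j(-1)|<n/2\le|x^j(1)|$;*

b. *on the inputs $(x^1(z_1),\dots,x^k(z_k))$, each gate is a polynomial of degree less than $m$ in $z\in\{-1,1\}^k$.*

**Proof:** Let $R=\lfloor n^{1/3}\rfloor$ and $d=1$. The box $\{a:|u_j|\le\sqrt n+1\text{ for all }j\}$ is short, and we apply Lemma 2 to it.

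Set $L=(\ln n)/4$. Independently of this restriction, choose independent $r_1,\dots,r_k$ with $\ln r_j$ uniform in $[L,2L]$. Let $\hat r_j$ be an odd integer nearest to $r_j$, and let $a(z)$ be the count vector with $u_j=z_j\hat r_j$. The inputs $x(a(z))$ have the required form and satisfy a. Except with probability $O(sn^{-1/9})$, all gates agree with their starred versions on these $2^k$ inputs.

Fix a starred gate $\mathrm{sgn}(\sum_j\mu_ju_j-t)$, and set

$$g(z)=\mathrm{sgn}\Big(\sum_j\mu_jr_jz_j-t\Big).$$

Rounding the $r_j$ moves the argument by at most $\sum_j|\mu_j|\le n^{-1/4}\sum_j|\mu_jr_j|$. By Proposition 3, applied to the nonzero terms, the starred gate agrees with $g$ for all $z$, except with probability $O(n^{-1/4})$.

Suppose that the multilinear polynomial for $g$ has degree at least $m$. Choose $m$ variables from one of its monomials, say $z_1,\dots,z_m$. Then for some values of the other $z_j$, the sum

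$$\Delta=\sum_{z_1,\dots,z_m}z_1\cdots z_m\;\mathrm{sgn}(y_0+z_1y_1+\dots+z_my_m)$$

is nonzero. Here $y_j=\mu_jr_j$ for $1\le j\le m$, and $y_0$ collects the remaining terms. There are $O(1)$ choices of variables and values. Fix one, and condition on the $r_j$ with $j>m$, so that $y_0$ is fixed.

If one of $\mu_1,\dots,\mu_m$ is 0, then $\Delta=0$. Otherwise, almost surely no argument of $\mathrm{sgn}$ vanishes. Since $m+1$ is odd, the terms of $K(y)$ for $z$ and $-z$ are then equal, and so $K(y)=2\Delta$. If $y_0=0$, then $K(y)=0$. If $y_0\ne0$, then $K(y)\ne0$ means that

$$(\ln|y_1/y_0|,\dots,\ln|y_m/y_0|)\in A .$$

This point is uniformly distributed in a cube of side $L$. By Proposition 2 it lies in $A$ with probability $O(L^{-m})$.

The total failure probability is $O(sL^{-m})$, which is less than 1 for small $c$. □

**Proof of Theorem 3(b):** Suppose that a circuit of depth 2 computes $M_h$ with at most $c\log^mn$ gates. Apply Lemma 3 to its first level. On the resulting inputs the circuit computes $h(z)$. Each input variable is affine in $z$, so the weighted sum at the output gate has degree less than $m$. After a slight shift of the threshold this gives $\deg(h)<m$, a contradiction. □

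**Remark 1** For real inputs it is known that one hidden layer of threshold gates cannot realize the XOR pattern at a crossing of two lines; see [BKP]. The proof above measures this obstruction. There are about $\log^2n$ pairs of scales for $(u_1,u_2)$, and one gate serves only a bounded area of them. □

## 4 SIMULATIONS IN DEPTH TWO

**Theorem 4** *The following bounds are attained by symmetric circuits.*

*(a) $T_2(f)\lesssim\kappa(f)$, even with output weights from $\{-1,1\}$.*

*(b) If $m=2\lfloor\deg(h)/2\rfloor\ge2$, then $T_2(M_h)=O(\log^mn\,\log\log n)$. If $m=0$, then $T_2(M_h)\le k+1$.*

*(c) If $h$ is the parity of two or three bits, then $T_2(M_h)=O(\log^2n)$.*

The function $K$, which gave the lower bound, also gives the construction. It is a signed sum of $2^{m+1}$ threshold gates, and we add up randomly rescaled copies of it. Sampling from an integral representation is a standard device [B]. We first check that the integral does not vanish.

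**Proposition 4** *The integral $J=\int_{\mathbb R^m}\hat K(\rho)\,d\rho$ equals $\pm2\pi^m$.*

**Proof:** The integral converges absolutely by Proposition 2. For $t\ne0$ we have $\mathrm{sgn}(t)=\frac2\pi\int_0^\infty\sin(\theta t)\,\frac{d\theta}\theta$, and the partial integrals are uniformly bounded. Summing over $z$ gives, almost everywhere,

$$K(1,y_1,\dots,y_m)=c_m\int_0^\infty\frac{\sin\theta}{\theta}\prod_{j=1}^m\sin(\theta y_j)\,d\theta,\qquad c_m=(-1)^{m/2}\,\frac{2^{m+2}}\pi .$$

For $0<\beta<1$, integrate each $y_j$ over $(0,\infty)$ against the finite measure $(e^{-\beta y}-e^{-y/\beta})\,dy/y$. Fubini's theorem on bounded $\theta$-intervals, followed by bounded convergence, turns the right side into

$$c_m\int_0^\infty\varphi_\beta(\theta)^m\,\frac{\sin\theta}\theta\,d\theta,\qquad\varphi_\beta(\theta)=\arctan(\theta/\beta)-\arctan(\beta\theta).$$

Let $\beta\to0$. The left side tends to $J$ by dominated convergence. On the right, $0\le\varphi_\beta\le\pi/2$ and $\varphi_\beta\to\pi/2$ pointwise. Moreover $\varphi_\beta$ decreases for $\theta\ge1$, so the integral over $[\Theta,\infty)$ is $O(1/\Theta)$ uniformly in $\beta$. The right side therefore tends to $c_m(\pi/2)^{m+1}$. □

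**Lemma 4** *Let $m\ge2$ be even, $B\ge2$ and $0<\varepsilon\le1/2$. Set $\ell=\log(B/\varepsilon)$. There is a linear combination $\Phi$ of $O(\varepsilon^{-2}\ell^m\log(\ell/\varepsilon))$ threshold gates, with coefficients of equal absolute value, such that*

$$\Big|\Phi(y)-\prod_{j=0}^m\mathrm{sgn}(y_j)\Big|\le\varepsilon\qquad\text{whenever }1\le|y_j|\le B\text{ for all }j.$$

**Proof:** Let $\Lambda=\ln B+2\ln(1/\varepsilon)+c_1$ for a large constant $c_1$, and let $W=(2\Lambda)^m$. Draw $\rho^1,\dots,\rho^\nu$ independently and uniformly from $[-\Lambda,\Lambda]^m$, and set

$$\Phi(y)=\frac W{J\nu}\sum_{i=1}^\nu K\big(y_0,\,e^{\rho^i_1}y_1,\dots,e^{\rho^i_m}y_m\big).$$

By oddness and scale invariance, it suffices to show $|\Phi-1|\le\varepsilon$ at the points $(1,e^{\theta_1},\dots,e^{\theta_m})$ with $\|\theta\|_\infty\le\ln B$. There the $i$-th summand is $\hat K(\rho^i+\theta)$. By Proposition 2,

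$$\big|W\cdot E(\hat K(\rho+\theta))-J\big|\le\varepsilon|J|/4,\qquad\Pr[\hat K(\rho+\theta)\ne0]=O(1/W).$$

Divide the range of $\theta$ into cells of side at most $\delta=c_2\varepsilon/W$, for a small constant $c_2$. This takes $(W/\varepsilon)^{O(1)}$ cells. For one cell, let $K^+(\rho)$ and $K^-(\rho)$ be the maximum and minimum of $\hat K(\rho+\theta)$ over $\theta$ in the cell.

Fix $\theta$ in the cell and put $y'_j=e^{\rho_j+\theta_j}$. Then $K^+(\rho)\ne K^-(\rho)$ requires $|z_0+\sum_jz_jy'_j|\le2\delta\sum_jy'_j$ for some $z$. By Proposition 3 this has probability $O(\delta)$. Hence $W\cdot E(K^\pm)$ is within $\varepsilon|J|/2$ of $J$. Also $K^\pm$ is bounded and has second moment $O(1/W)$. Bernstein's inequality gives

$$\Pr\Big[\,\Big|\frac W\nu\sum_iK^\pm(\rho^i)-W\cdot E(K^\pm)\Big|>\frac{\varepsilon|J|}2\,\Big]\le2\exp(-\Omega(\varepsilon^2\nu/W)).$$

For a suitable $\nu=O(\varepsilon^{-2}W\log(W/\varepsilon))$, some sample avoids these events for all cells. The claim follows, since $K^-\le\hat K\le K^+$ on each cell. □

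A product of fewer than $m+1$ signs is covered by setting the remaining $y_j$ to 1.

**Proof of Theorem 4:** (a) Take $\kappa=\kappa(f)$ halfspaces that determine $f$. Enlarge them slightly, so that no point of $Q_n$ lies on a boundary. Their boundaries cut $[-1,n+1]^k$ into convex polytopes with at most $(\kappa+2k)^k$ vertices in total, and $f$ is constant on the points of $Q_n$ in each polytope.

Triangulate each polytope that contains a point with $f=1$, using only its own vertices. We obtain $H\le(\kappa+2k)^{k(k+1)}$ closed simplices such that $f(a)=1$ if and only if $a$ lies in at least one of them. We may assume $H\ge1$.

Each simplex is an intersection of $k+1$ halfspaces. For each such halfspace there is an affine function $\psi$ that is at least 1 on the points of $Q_n$ inside it and at most $-1$ on those outside. By Cramer's rule we may take $|\psi|\le n^{O(1)}$ on $Q_n$. The indicator of the simplex is then $\prod_{i=0}^k(1+\mathrm{sgn}\,\psi_i)/2$. This is an average of products of at most $k+1$ signs.

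Approximate every product by Lemma 4, with $\varepsilon=1/(4H)$ and with common values of $m$ and $B$. The sum over all simplices is at least $3/4$ if $f(a)=1$, and at most $1/4$ otherwise. It uses $((\kappa+1)\log n)^{O(1)}$ gates, and all its coefficients have the same absolute value.

(b) Let $p$ be a polynomial of degree $\deg(h)\le m+1$ with $h\cdot p\ge1$. If $m=0$, then $p$ is affine in the $k$ majorities. Otherwise, approximate each monomial of $p(\mathrm{sgn}\,u_1,\dots,\mathrm{sgn}\,u_k)$ by Lemma 4, with $B=n+1$ and a small constant $\varepsilon$.

(c) Let $m=2$ and $y_0,y_1,y_2>0$. Direct evaluation shows that $K(y)$ is $-4$, $-2$ or $0$, according as the largest coordinate is less than, equal to, or greater than the sum of the other two. Consider

$$-\sum_{|i|,|j|\le\log_2(n+1)+1}K(u_3,\,2^iu_1,\,2^ju_2).$$

If all $u_j$ are positive, no term contributes negatively. There are also $i,j$ for which $2^iu_1$ and $2^ju_2$ lie in $[u_3,2u_3)$, and this term contributes 4. By oddness the expression always has the sign of $u_1u_2u_3$. For two majorities set $u_3=1$. □

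**Corollary 1** *The XOR of two majorities has depth 2 threshold circuit size $\Theta(\log^2n)$, and so does the XOR of three. For every $h$ we have $T_2(M_h)=(\log n)^{2\lfloor\deg(h)/2\rfloor+o(1)}$.*

**Proof:** The parity of $k$ bits has threshold degree $k$ [MP]. Combine Theorems 3(b), 4(b) and 4(c). □

**Corollary 2** *Fix $d,d'\ge2$. A family of counting functions satisfies $T_d(f)\lesssim S_{d'}(f)$ if and only if it satisfies $\kappa(f)\lesssim\deg(f)$.*

*Moreover, a threshold circuit of depth $d$ and size $s$ for a counting function can be replaced by a symmetric circuit of depth 2 and size $(s\log n)^{O(1)}$ with output weights from $\{-1,1\}$.*

**Proof:** Combine Theorems 1, 3(a) and 4(a). □

**Remark 2** For $k=1$, both $\kappa(f)$ and $\deg(f)$ equal the number of sign changes of $f$. So at least two blocks are needed for a superpolynomial saving.

Two blocks suffice. Following [DS], let $f(a)=1$ if and only if $a_2>a_1^2$, so that $\deg(f)\le2$. The points $(i,i^2)$ with even $i\le\sqrt n$ have $f=-1$, while the midpoint of any two of them has $f=1$. They must therefore have distinct membership patterns, and $(\kappa(f)+1)^2\ge\sqrt n/2$. □

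Finally, the same arguments apply to rectifier gates, whose activation function is $\max(y,0)$.

**Corollary 3** *Let $k\ge3$ and $m=2\lfloor(k-1)/2\rfloor$. Consider circuits with one level of rectifier gates, a threshold gate as output, and arbitrary weights. The least size of such a circuit for the XOR of $k$ majorities is $\Omega(\log^mn)$ and $O(\log^mn\,\log\log n)$.*

**Proof:** We have $\max(y,0)=y(1+\mathrm{sgn}\,y)/2$. If there are at most $c\log^mn$ rectifiers, apply Lemma 3 to the signs of their arguments. Each argument is affine in $z$, so each rectifier has degree at most $m<k$. Then the output gate cannot compute the parity of $z$.

For the upper bound, let $\Phi$ approximate $\prod_{j<k}\mathrm{sgn}\,u_j$ to within $1/2$, as in Lemma 4. Then $u_k\Phi$ has the desired sign. Each gate of $\Phi$ can be written as $\mathrm{sgn}\,\psi$ with an affine $\psi$ that satisfies $|\psi|>n+1$ on $Q_n$. Then

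$$u_k\,\mathrm{sgn}\,\psi=2\max(\psi+u_k,0)-2\max(\psi,0)-u_k ,$$

so two rectifiers for each gate of $\Phi$ suffice. □
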